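\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}
\title{Free infinite divisibility, self-decomposability and regularity of\\
the Fuss-Catalan distributions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of M{\l}otkowski, Sakuma and Ueda which determines
when the Fuss-Catalan distribution $\mu(p,r)$, $p\geq1$, $0<r\leq p$, is freely infinitely
divisible, freely self-decomposable or free regular. The proof uses one functional equation
and no formula for a density. One boundary case of the statement in their arXiv version is
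corrected: $\mu(2,2)$ is not free regular.
\end{abstract}

\section{Introduction}

For real $p,r$, the \emph{Fuss-Catalan} (or \emph{Raney}) \emph{numbers} are $A_0(p,r):=1$ and
\[
A_k(p,r):=\frac{r}{k!}\prod_{i=1}^{k-1}(kp+r-i),\qquad k\geq1.
\]
Their generating function is given by Lambert's identity \cite[Section 5.4]{GKP}: for $b$ close to $1$,
\begin{equation}\label{eq:lambert}
\sum_{k=0}^\infty A_k(p,r)\,\psi_p(b)^k=b^r,\qquad\text{where}\quad \psi_p(b):=(b-1)b^{-p}.
\end{equation}
When $p\geq1$ and $0<r\leq p$, these numbers are the moments of a compactly supported probability
measure on $[0,\infty)$, the \emph{Fuss-Catalan distribution} $\mu(p,r)$; see \cite{Mlot,MPZ,LP}
or Remark~\ref{rem:existence} below.

M{\l}otkowski \cite{Mlot} computed the free cumulants of $\mu(p,r)$ and deduced that it is freely
infinitely divisible for $r\leq\min\{p/2,p-1\}$. A converse was stated in \cite[Corollary 7.1]{MP},
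but it missed a segment of the line $r=p$. The full classification, together with those for free
self-decomposability and free regularity, is due to M{\l}otkowski, Sakuma and Ueda \cite{MSU}.
For $r=p$ their proof uses Beta integrals, Hankel determinants and a hypergeometric identity.
For $r<p$ it uses the distribution of an arithmetic progression modulo $2$, the sign of the
Forrester-Liu density \cite{FL} beyond the probabilistic range of parameters, and the asymptotics
of that density at $0$. The purpose of this note is to prove the classification without any of these tools.

\subsection{Main results}

Section~3 is devoted to the line $r=p$, where we recover \cite[Theorem 1.2]{MSU}.
(For \cite{AHS,HST,LP,MSU} we follow the statements and numbering of the arXiv versions.)

\begin{thm}\label{thm:diag}
Let $p\geq1$. Then $\mu(p,p)$ is
\begin{enumerate}[{\rm (1)}]
\item freely self-decomposable if $p\leq2$, and not freely infinitely divisible if $p>2$;
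\item free regular exactly when $p=1$;
\item a member of the free $L_1$ class if $p\leq2$;
\item unimodal.
\end{enumerate}
\end{thm}

In Section~4 we treat $r<p$ and complete the proof of the main theorem, \cite[Theorem 1.3]{MSU}.
It needs only parts (1) and (2) of Theorem~\ref{thm:diag}.

\begin{thm}\label{thm:main}
Let $p\geq1$ and $0<r\leq p$. Then $\mu(p,r)$ is
\begin{enumerate}[{\rm (1)}]
\item freely infinitely divisible exactly when $r\leq\min\{p/2,p-1\}$ or $1\leq p=r\leq2$;
\item freely self-decomposable exactly when $1\leq p=r\leq2$;
\item free regular exactly when $r\leq\min\{p/2,p-1\}$ or $p=r=1$.
\end{enumerate}
\end{thm}

\begin{rem}
In \cite[Theorem 1.3]{MSU} the point $p=r=2$ is also listed in part (3). It has to be removed:
$\mu(2,2)^{\boxplus t}$ is the semicircle law on $[2t-2\sqrt t,\,2t+2\sqrt t]$, which charges
$(-\infty,0)$ for $0<t<1$. That this law is not free regular is already noted in \cite[Section 4.1]{AHS}.
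\end{rem}

The main observation is that for $r<p$ the free cumulant transform continues along the negative
half-line and tends to $-1$ at $-\infty$. Hence a free L\'evy measure, if there is one, has total mass $1$.
This excludes free self-decomposability, and both inequalities $r\leq p-1$ and $r\leq p/2$ follow at once.

Several ingredients come from earlier work. Arizmendi, Hasebe and Sakuma
\cite[Lemma 12 and Theorem 13]{AHS} use continuation along the negative half-line to prove free
regularity. Liu and Pego \cite[Lemma 3]{LP} invert $\psi_p$ on the real line in order to decide when
$A_k(p,r)$ is a moment sequence on $[0,\infty)$, and we borrow their remark that for $0<p<1$ the inverse
is analytic on all of $\R$. Formula \eqref{eq:average} below is a direct proof, in our case, of one
implication in the criterion of Hasebe, Sakuma and Thorbj{\o}rnsen \cite[Theorem 2.7]{HST}.
We use these ideas, but do not invoke the results.

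\section{Preliminaries from free probability}

We write $\C^+$ and $\C^-$ for the open upper and lower half-planes. A \emph{Pick function} is an
analytic map $\C^+\to\C^+\cup\R$. For $0\leq\alpha\leq1$ the principal branches of $(1+z)^\alpha$ and
$-(1+z)^{-\alpha}$ are Pick functions.

\subsection{Free cumulant transform}

Let $\mu$ be a compactly supported probability measure on $\R$ with moments $m_n$, and put
$M_\mu(z):=\sum_{n\geq0}m_nz^n$. The \emph{free cumulant transform} $R_\mu(z)=\sum_{n\geq1}\kappa_nz^n$
is the convergent power series defined by
\[
1+R_\mu(zM_\mu(z))=M_\mu(z),
\]
and its coefficients are the \emph{free cumulants}, see \cite{NS}. It determines $\mu$ and is additive
under the free convolution $\boxplus$. The image $D_c\mu$ of $\mu$ under $x\mapsto cx$ has the transform $R_\mu(cz)$.

Since $\psi_p(b)b^r=\psi_{p-r}(b)$, identity \eqref{eq:lambert} gives, for $b$ close to $1$,
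\begin{equation}\label{eq:key}
1+R_{\mu(p,r)}(\psi_q(b))=b^r,\qquad q:=p-r.
\end{equation}
By \eqref{eq:lambert} again, this is the formula $\kappa_n=A_n(q,r)$ of \cite{Mlot}.

\subsection{Freely infinitely divisible distributions}

We call $\mu$ \emph{freely infinitely divisible} if it has an $n$-th root with respect to $\boxplus$ for
every $n$. We use the free L\'evy-Khintchine theorem in its compactly supported form.

\begin{thm}[{Voiculescu \cite{V}, see also \cite[Section 3.7]{VDN}}]\label{thm:LK}
For a convergent real power series $R(z)=\sum_{n\geq1}\kappa_nz^n$ the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $R=R_\mu$ for a compactly supported, freely infinitely divisible $\mu$;
\item $R(z)/z$ continues analytically to a Pick function;
\item there is a finite, compactly supported measure $\sigma\geq0$ on $\R$ such that, near $0$,
\begin{equation}\label{eq:LK}
\frac{R(z)}{z}=\kappa_1+\int_\R\frac{z}{1-zx}\,\sigma(\rmd x).
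\end{equation}
\end{enumerate}
\end{thm}

The measure $\nu(\rmd x):=x^{-2}\sigma(\rmd x)$ on $\R\setminus\{0\}$ is the \emph{free L\'evy measure}
of $\mu$. The following consequence of Stieltjes inversion is standard.

\begin{lem}\label{lem:support}
Suppose that $R$ satisfies {\rm (iii)} and has a real-analytic continuation to an open interval $J\ni0$.
Then $E:=\{x\neq0: 1/x\in J\}$ is a $\sigma$-null set, and \eqref{eq:LK} holds on $J$.
\end{lem}

\begin{proof}
The continuation is holomorphic on a union $V$ of open discs centred at the points of $J$, and
$V\cap\C^+$ is connected, so \eqref{eq:LK} holds on $V\cap\C^+$. The integral in \eqref{eq:LK} is $G(1/z)$,
where $G(w):=\int(w-x)^{-1}\sigma(\rmd x)$. Thus $G$ extends continuously from $\C^-$ to the open set $E$,
with real values there, and Stieltjes inversion gives $\sigma(E)=0$. Now both sides of \eqref{eq:LK} are
real-analytic on $J$, so they agree on $J$.
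\end{proof}

\subsection{Freely self-decomposable distributions}

We call $\mu$ \emph{freely self-decomposable} if for each $0<c<1$ it can be written as
$D_c\mu\boxplus\rho_c$ with a probability measure $\rho_c$. If all the $\rho_c$ are again freely
self-decomposable, then $\mu$ belongs to the \emph{free $L_1$ class}.

A freely self-decomposable law is freely infinitely divisible, and on $(0,\infty)$ its free L\'evy measure
has the form $k(x)x^{-1}\rmd x$ with $k\geq0$ non-increasing; see \cite{BNT} or \cite[Section 1]{HST}.
If $k(a)>0$ for some $a>0$, then $\nu((0,a))\geq k(a)\int_0^a x^{-1}\rmd x=\infty$. Hence
\begin{equation}\label{eq:mass}
\mu\text{ freely self-decomposable}\quad\Longrightarrow\quad\nu((0,\infty))\in\{0,\infty\}.
\end{equation}

\subsection{Free regular distributions}\label{sec:regular}

A freely infinitely divisible $\mu$ is \emph{free regular} if for every $t>0$ the law $\mu^{\boxplus t}$,
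whose transform is $tR_\mu$, is carried by $[0,\infty)$.

Let $\tau$ be a compactly supported probability measure on $[0,\infty)$ and let $t>0$. The
\emph{compound free Poisson law} $\pi(t,\tau)$ is the weak limit of
$\big((1-\frac tN)\delta_0+\frac tN\tau\big)^{\boxplus N}$, and its free cumulants are $t\,m_n(\tau)$,
see \cite[Lecture 12]{NS}. It is carried by $[0,\infty)$, because the approximating measures are.
Since $\pi(t,\tau)=\pi(1,\tau)^{\boxplus t}$, the law $\pi(1,\tau)$ is freely infinitely divisible and free regular.

\section{The distributions $\mu(p,p)$}

In this section we prove Theorem~\ref{thm:diag}. Here $q=0$ and $\psi_0(b)=b-1$, so \eqref{eq:key} reads
\[
R(z):=R_{\mu(p,p)}(z)=(1+z)^p-1.
\]

\subsection{Free infinite divisibility and free self-decomposability for $\mu(p,p)$}

\begin{proof}[Proof of Theorem~\ref{thm:diag}\,{\rm (1)}]
If $1\leq p\leq2$ and $0\leq c<1$, then
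\begin{equation}\label{eq:average}
\frac{R(z)-R(cz)}{z}=p\int_c^1(1+tz)^{p-1}\,\rmd t
\end{equation}
is a Pick function. By Theorem~\ref{thm:LK}, $R(z)-R(cz)$ is the transform of a freely infinitely
divisible law $\rho_c$. We have $\mu(p,p)=\rho_0$, and $\mu(p,p)=D_c\mu(p,p)\boxplus\rho_c$ for $0<c<1$.

Conversely, if $\mu(p,p)$ is freely infinitely divisible, then \eqref{eq:LK} holds on all of $\C^+$.
As $|1-iyx|\geq1$, we get $|(1+iy)^p-1|\leq py+\sigma(\R)y^2$ for all $y>0$, which forces $p\leq2$.
\end{proof}

\subsection{Free regularity for $\mu(p,p)$}

\begin{proof}[Proof of Theorem~\ref{thm:diag}\,{\rm (2)}]
The law $\mu(1,1)=\delta_1$ is free regular, and $p>2$ is excluded by part (1). Let $1<p\leq2$.
By the moment-cumulant formula, the moments of $\mu(p,p)^{\boxplus t}$ are $m_n=t\binom pn+O(t^2)$ as
$t\downarrow0$, for $n\geq1$. Since $\binom p2>0\geq\binom p3$, we have $m_2^2>m_1m_3$ for small $t$.
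For a measure on $[0,\infty)$ this would contradict the Cauchy-Schwarz inequality.
\end{proof}

\subsection{The free $L_1$ property and unimodality for $\mu(p,p)$}

This subsection is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:diag}\,{\rm (3)}]
For $1\leq p\leq2$ the function $h(z):=(zR'(z))'=p^2(1+z)^{p-1}-p(p-1)(1+z)^{p-2}$ is a Pick function.
Let $c,d\in(0,1)$. Since $R_{\rho_c}'(z)=R'(z)-cR'(cz)=\int_c^1h(tz)\,\rmd t$, the function
\[
\frac{R_{\rho_c}(z)-R_{\rho_c}(dz)}{z}=\int_d^1\!\int_c^1h(stz)\,\rmd t\,\rmd s
\]
is a Pick function as well. By Theorem~\ref{thm:LK}, $\rho_c$ is freely self-decomposable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}\,{\rm (4)}]
The point mass $\mu(1,1)$ is unimodal, so let $p>1$. By \cite[Proposition 2.1]{FL}, $\mu(p,p)$ has a density
$W$ on $(0,p^p(p-1)^{1-p})$, and there is a decreasing bijection $\varphi\mapsto x(\varphi)$ of $(0,\pi/p)$
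onto this interval such that
\[
\frac{1}{\pi W(x(\varphi))}=\frac{\sin((p-1)\varphi)}{\sin\varphi\,\sin(p\varphi)}=\cot\varphi-\cot(p\varphi).
\]
The derivative of the right-hand side is $(p-u^2)/\sin^2(p\varphi)$, where $u:=\sin(p\varphi)/\sin\varphi$.
Because $s\cot s$ decreases on $(0,\pi)$, we have $\varphi u'/u=p\varphi\cot(p\varphi)-\varphi\cot\varphi<0$,
so $u$ decreases from $p$ to $0$. The derivative therefore changes sign once, from negative to positive.
Hence $W$ first increases and then decreases.
\end{proof}

\section{General distributions $\mu(p,r)$}

In this section $p\geq1$ and $0<r<p$, so that $q=p-r>0$, and $R:=R_{\mu(p,r)}$. The condition
$r\leq\min\{p/2,p-1\}$ becomes $q\geq\max\{r,1\}$. We first derive all the necessary conditions from one
computation, and then prove Theorem~\ref{thm:main}.

\subsection{Free L\'evy measure of $\mu(p,r)$}

\begin{prop}\label{prop:main}
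Suppose that $r<p$ and that $\mu(p,r)$ is freely infinitely divisible. Then its free L\'evy measure $\nu$
is a probability measure on $(0,\infty)$, and $q\geq\max\{r,1\}$.
\end{prop}

\begin{proof}
The derivative $\psi_q'(b)=(q+(1-q)b)\,b^{-q-1}$ is positive on an open interval containing $(0,1]$,
and on all of $(0,\infty)$ if $q<1$. Moreover $\psi_q(0+)=-\infty$, and $\psi_q(+\infty)=+\infty$ if $q<1$.
So \eqref{eq:key} continues $R$ real-analytically to an open interval $J\supset(-\infty,0]$,
with $J=\R$ if $q<1$. By Lemma~\ref{lem:support}, $\sigma$ is carried by $[0,\infty)$, and \eqref{eq:LK}
at the point $z=\psi_q(b)=-t$ gives
\begin{equation}\label{eq:negative}
\frac{1-b^r}{t}=\kappa_1-\int_{[0,\infty)}\frac{t}{1+tx}\,\sigma(\rmd x),
\qquad t=(1-b)b^{-q},\quad 0<b<1.
\end{equation}
Let $b\downarrow0$, that is, $t\uparrow\infty$. The left-hand side tends to $0$, so by monotone convergence
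$\sigma(\{0\})=0$ and $\kappa_1=\int x^{-1}\sigma(\rmd x)$. Substituting this into \eqref{eq:negative}, we obtain
\begin{equation}\label{eq:nu}
1-b^r=\int_{(0,\infty)}\frac{tx}{1+tx}\,\nu(\rmd x).
\end{equation}
Letting $b\downarrow0$ once more gives $\nu((0,\infty))=1$.

If $q<1$, then $J=\R$ and Lemma~\ref{lem:support} would give $\nu=0$. Hence $q\geq1$.

Finally, subtract \eqref{eq:nu} from $1$ and multiply by $t$:
\[
(1-b)\,b^{r-q}=\int_{(0,\infty)}\frac{t}{1+tx}\,\nu(\rmd x).
\]
The right-hand side is positive and increases with $t$, so the left-hand side does not tend to $0$ as
$b\downarrow0$. Hence $q\geq r$.
\end{proof}

\subsection{Free infinite divisibility, self-decomposability and regularity for $\mu(p,r)$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $r=p$ is Theorem~\ref{thm:diag}\,(1) and (2). Let $r<p$.

If $q\geq\max\{r,1\}$, then the distribution $\mu(q,r)$ is defined and, as observed in \cite{Mlot}, its moments
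are the free cumulants of $\mu(p,r)$ by \eqref{eq:key}. Thus $\mu(p,r)=\pi(1,\mu(q,r))$, which is freely
infinitely divisible and free regular by Section~\ref{sec:regular}.

If $q<\max\{r,1\}$, then by Proposition~\ref{prop:main} $\mu(p,r)$ is not freely infinitely divisible,
and so it is not free regular.

In neither case is $\mu(p,r)$ freely self-decomposable: Proposition~\ref{prop:main} would give
$\nu((0,\infty))=1$, contrary to \eqref{eq:mass}.
\end{proof}

\begin{rem}\label{rem:existence}
Apart from \eqref{eq:lambert}, the only fact about the Fuss-Catalan distributions used in this proof is their
existence on $[0,\infty)$, which the theorem presupposes. For completeness we include a variant of the Pick
function proof of existence in \cite{LP}.

A \emph{complete Bernstein function} is a nonnegative function on $(0,\infty)$ which continues analytically to
a Pick function. This class is closed under sums, powers with exponent in $[0,1]$ and finite pointwise limits.
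If $f$ belongs to it and $f(0+)=1$, then $1/f(t)=\int(1+tx)^{-1}\mu(\rmd x)$ for a probability measure $\mu$ on
$[0,\infty)$; see \cite[Chapters 6 and 7]{SSV}.

Let $p\geq1$ and $0<r\leq p$. The complete Bernstein functions $U_0:=1$, $U_{n+1}(t):=t+U_n(t)^{1-1/p}$
increase to the unique solution $U(t)>1$ of $U-U^{1-1/p}=t$. So we may take $f=U^{r/p}$.
With $b:=U^{-1/p}$ the equation says $\psi_p(b)=-t$, and \eqref{eq:lambert} gives
\[
\int_{[0,\infty)}\frac{\mu(\rmd x)}{1+tx}=b^r=\sum_{k=0}^\infty A_k(p,r)(-t)^k\qquad\text{for small }t>0.
\]
Differentiating $k$ times and letting $t\downarrow0$, we see that $m_k(\mu)=A_k(p,r)$. These moments grow at
most exponentially, so $\mu$ has compact support.
\end{rem}

\end{document}
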